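# Minimax Regret and Violation in Contextual Games with Unknown, Possibly Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contextual games in which a player's reward and constraints are unknown functions of bounded kernel norm. With $S$ contexts, $K$ actions and information gain $\gamma$, Maddux and Kamgarpour (2024) obtain regret $\tilde O(\sqrt{ST}+\gamma\sqrt T)$ and cumulative violation $\tilde O(\gamma\sqrt T)$. Under the same assumptions, we replace $\gamma\sqrt T$ in both bounds by $\sqrt{T\Psi(\gamma)}$, where

$$\Psi(\gamma)=\min\{S\bar K,\ \gamma\sqrt{\bar K}\},\qquad \bar K=\min\{K,\gamma\}.$$

Our algorithm, c.z.LagrangeGP, also handles constraints that are coupled to the other players' actions. Its regret and its violation of coupled constraints are minimax optimal up to logarithms, jointly in $S$, $K$, $\gamma$ and $T$, for long horizons. For uncoupled constraints, we show that violation $\tilde O(\sqrt{\gamma T})$ is incompatible with low regret, even on domains of polynomial size.

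## 1 Introduction

Drivers on a road network and buildings on a power grid interact repeatedly under changing conditions, such as the weather. Each agent must learn which actions pay well and which are allowed. What is allowed may also depend on the other agents, as when they share a capacity.

Maddux and Kamgarpour (2024), henceforth MK, model such problems as contextual games with unknown constraints. Their main theorem treats constraints that depend on a player's own action and on the context. They leave coupled constraints open.

In this paper we improve both bounds of that theorem, extend them to coupled constraints, and prove lower bounds.

**Related work.** The term $\gamma\sqrt T$ also appears in Sessa et al. (2019, 2020) and Xu et al. (2023). It comes from confidence intervals that are $\sqrt\gamma$ posterior standard deviations wide. Under adaptive sampling, this width is necessary in the worst case (Lattimore, 2023; Hu and Simchi-Levi, 2026). Without constraints, regret of order $\sqrt{\gamma T}$ is known for oblivious contexts (Valko et al., 2013) and for adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026).

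The closest result is due to Jin (2026). It shows that $d$-dimensional linear bandits with adaptively chosen action features have minimax regret $\tilde\Theta(\min\{K,d\}^{1/4}\sqrt{dT})$ for $T\ge d^2$. That problem has no constraints, and the learner sees the features before acting. In a game, the features depend on the opponents' simultaneous move. We borrow two ideas from that paper: competing with a family of modified ridge predictors, and hiding a good action among Gaussian decoys.

Constrained contextual bandits with adversarial contexts have been reduced to regression, at a cost of $\sqrt K$ (Sarkar and Sinha, 2026; Pandit et al., 2026). Our exponentially growing multipliers follow Sinha and Vaze (2024).

**Contributions.** Let $\gamma_0$ and $\gamma_m$ be the information gains of the reward and of constraint $m$. Against arbitrary adaptive opponents and contexts, and without a Slater margin, we obtain the following rates up to logarithms.

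| | MK, Theorem 1 | This paper |
|---|---|---|
| Regret | $\sqrt{T(S+\gamma_0^2)}$ | $\sqrt{T(S+\Psi(\gamma_0))}$ |
| Uncoupled violation | $\sqrt{T\gamma_m^2}$ | $\sqrt{T\Psi(\gamma_m)}$ |
| Coupled violation | not covered | $\sqrt{T(\gamma_m+\Psi(\gamma_m))}+S$ |

- One algorithm attains all three rates (Theorem 1).
- Every term in the first and third rows is necessary (Theorem 2).
- The second row is at most $\sqrt{S\gamma_mT}$, and this exponent of $S$ cannot be lowered (Theorem 3). The proof shows that adaptive opponents can make a fixed constraint look as if it were drifting.

## 2 Problem Setup

We take the view of one player, whose action set $\mathcal A$ has size $K$. The context set $\mathcal Z$ has size $S$, and the other players have a finite joint action set of arbitrary size. There are $T\ge2$ rounds and $M\ge1$ constraints.

In round $t$, a context $z_t$ is revealed. The player draws $a_t$ from a distribution $p_t$, while the others choose $b_t$. Contexts and opponents may depend on the entire past and on the unknown functions, but not on the current draw $a_t$.

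Write $x_{t,a}=(a,b_t,z_t)$ and $x_t=x_{t,a_t}$. The reward is $r(x_t)\in[0,1]$, and the constraints are $g_m(x_t)\le0$ for $m\in[M]$. A constraint is *uncoupled* if it and its kernel ignore $b_t$, as in MK. Set $\chi_m=0$ in that case and $\chi_m=1$ otherwise.

A policy $\pi:\mathcal Z\to\mathcal A$ is *feasible* if $g_m(x_{t,\pi(z_t)})\le0$ for all $m$ and $t$. Regret and cumulative violation are

$$R^T=\max_{\pi\text{ feasible}}\sum_{t=1}^T\big(r(x_{t,\pi(z_t)})-r(x_t)\big),\qquad \mathcal V_m^T=\sum_{t=1}^T[g_m(x_t)]_+ .$$

**Assumption 1 (Feasibility).** A feasible policy exists for the realized sequence of play.

### 2.1 Feedback model and regularity assumption

Put $f_0=-r$ and $f_m=g_m$. Let $\mathcal F_t$ contain the past together with $z_t$, $p_t$ and $b_t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$.

**Assumption 2 (Feedback).** After acting, the player observes $b_t$ and $y_{m,t}=f_m(x_t)+\xi_{m,t}$ for $0\le m\le M$. Given $\mathcal F_t$ and $a_t$, each $\xi_{m,t}$ is centered and $1$-sub-Gaussian.

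**Assumption 3 (Regularity).** Each $f_m$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k_m$ with $k_m(x,x)\le1$.

Other norm and noise bounds are handled by rescaling each function. The maximum information gain (Srinivas et al., 2010) is

$$\gamma_m=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k_m(x_s,x_t)]_{s,t\le T}\big).$$

The notation $\tilde O$ hides powers of $\log(MKT/\delta)$. Inside it, we read $\gamma_m$ as $\max\{1,\gamma_m\}$.

When discussing a single function, we drop $m$ and write $f_t(a)=f(x_{t,a})$. Let $\phi$ be the feature map, which is finite-dimensional because the domain is finite. Define

$$V_t=I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top,\qquad \hat f_t=V_t^{-1}\sum_{s<t}\phi(x_s)y_s,\qquad \sigma_t(a)=\|\phi(x_{t,a})\|_{V_t^{-1}}.$$

Let $\mu_t(a)$ be $\hat f_t(x_{t,a})$ clipped to $[-1,1]$. We also use the design matrix of the current round and its leverage scores:

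$$A_t=\frac IT+\sum_ap_t(a)\phi(x_{t,a})\phi(x_{t,a})^\top,\qquad \ell_t(a)=\|\phi(x_{t,a})\|^2_{A_t^{-1}}.$$

## 3 The c.z.LagrangeGP Algorithm

The algorithm never certifies that an action is infeasible. It uses estimates that are optimistic on average over the rounds, and it combines them through multipliers that grow with the estimated violation.

Set

$$\iota=\log\frac{6(M+1)KT}{\delta},\qquad H=S\log K+\iota,\qquad D_m=\gamma_m+\iota,$$

$$\kappa_m=\min\{K,4\gamma_m\}+\iota,\qquad F_m=\min\{H\kappa_m,\ D_m\sqrt{\iota\kappa_m}\}.$$

For a sufficiently large universal constant $C$, the error budgets are

$$E_0=C\big(\sqrt{T(H+F_0)}+H\big),\qquad E_m=C\big(\sqrt{T(D_m+F_m)}+\chi_mH\big)\quad(m\ge1).$$

In each round, function $m$ produces a cost vector $c_{m,t}\in\mathbb R^K$. It uses Estimator A if $F_m=H\kappa_m$, and Estimator B otherwise.

**Estimator A (few contexts).** Let $\nu=\sqrt{H/(\kappa T)}$ and

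$$Z_t(a)=y_t\,\phi(x_{t,a})^\top A_t^{-1}\phi(x_t).$$

Let $\bar Z_t(a)$ be $Z_t(a)$ clipped to $[-1/\nu,1/\nu]$, and put

$$L_t(a)=\begin{cases}\bar Z_t(a)-3\nu\ell_t(a),&\nu\ell_t(a)\le1,\\-1,&\text{otherwise.}\end{cases}$$

Output $c_t(a)=s_t(a)L_t(a)$. Here $s_t\equiv1$ for the reward, and $s_t(a)=\mathbf 1\{\mu_t(a)>0\}$ for a constraint.

The leverage correction comes from adversarial linear bandits (Bartlett et al., 2008; Zimmert and Lattimore, 2022). Clipping replaces their exploration design, which would require knowing $b_t$ in advance.

**Estimator B (many contexts).** Let

$$\beta=2(\kappa/\iota)^{1/4},\qquad \alpha=1+\beta\sqrt{2\iota},\qquad \Lambda=D\sqrt{\iota/\kappa},\qquad \nu=\sqrt{\Lambda/(\kappa T)}.$$

Each $\omega\in\{\pm1\}^T$ defines a ridge predictor with artificial labels and a convex set around it:

$$\hat f_t^\omega=V_t^{-1}\sum_{s<t}\phi(x_s)\big(\mu_s(a_s)+\beta\omega_s\big),$$

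$$\mathcal C_t^\omega=\big\{h:\ \|h\|\le1,\ \ |h(x_{t,a})-\hat f_t^\omega(x_{t,a})|\le\alpha\sigma_t(a)\text{ for all }a\big\}.$$

An empty set is replaced by the unit ball. Let $P_t^\omega$ be the projection onto $\mathcal C_t^\omega$ in the norm $\|\cdot\|_{A_t}$. Starting from weights $W_1^\omega=2^{-T}$, choose $h_t$ in the unit ball such that

$$h_t=\frac{\sum_\omega W_t^\omega P_t^\omega(h_t)}{\sum_\omega W_t^\omega}.\tag{1}$$

Set

$$w_t=2\alpha\sigma_t+\nu\ell_t,\qquad L_t(a)=\max\{-1,\ h_t(x_{t,a})-w_t(a)\}.$$

Output $c_t=L_t$ for the reward and $c_t=[L_t]_+$ for a constraint. With $v_t^\omega=P_t^\omega(h_t)-h_t$ and $u_t^\omega=v_t^\omega(x_t)/28$, update

$$W_{t+1}^\omega=W_t^\omega e^{X_t^\omega},\qquad X_t^\omega=u_t^\omega\big(y_t-h_t(x_t)\big)-\tfrac92(u_t^\omega)^2 .$$

Call $m$ *early* if it is an uncoupled constraint that uses Estimator B. Its cost can then be computed before acting. All other indices are *late*.

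**Algorithm 1 (c.z.LagrangeGP).** Set $\lambda_{0,t}=1$ for all $t$, and $\lambda_{m,1}=E_0/(ME_m)$ for $m\ge1$. For $t=1,\dots,T$:

1. Observe $z_t$ and set $\eta_t=H/\sum_{m=0}^M\lambda_{m,t}E_m$.
2. Choose $p_t$ such that
$$p_t(a)\propto\exp\Big(-\eta_t\sum_{s<t:\,z_s=z_t}\sum_{m=0}^M\lambda_{m,s}c_{m,s}(a)-\eta_t\sum_{m\text{ early}}\lambda_{m,t}c_{m,t}(a)\Big).\tag{2}$$
3. Play $a_t\sim p_t$, observe the feedback, compute the late costs and update the estimators.
4. For $m\ge1$, set $q_{m,t}=[\mu_{m,t}(a_t)]_+$ and $\lambda_{m,t+1}=\lambda_{m,t}\big(1+q_{m,t}/(6E_m)\big)$.

Equation (2) and the equations (1) for the early indices ask for a fixed point of a continuous self-map of a simplex times unit balls. Brouwer's theorem gives one. For a late index, (1) is solved once $b_t$ is known, without using $a_t$ or $y_t$. We always take the lexicographically first solution, so $h_t$ is $\mathcal F_t$-measurable.

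### 3.1 Finite number of contexts

**Theorem 1.** *Fix $\delta\in(0,1)$. Under Assumptions 1–3, with probability at least $1-\delta$, c.z.LagrangeGP satisfies*

$$R^T=O\Big(\sqrt{T(H+F_0)}\Big),\qquad \mathcal V_m^T=O\Big(\iota\sqrt{T(D_m+F_m)}+\iota\chi_mH\Big)\quad\text{for all }m\in[M].$$

*The implied constants are universal.*

The proof is in Appendix A.1.

**Corollary 1.** *If the constraints are uncoupled, then with probability at least $1-\delta$,*

$$R^T=\tilde O\big(\sqrt{T(S+\Psi(\gamma_0))}\big),\qquad \mathcal V_m^T=\tilde O\big(\sqrt{T\Psi(\gamma_m)}\big).$$

Indeed, $F_m=\tilde O(\Psi(\gamma_m))$. An uncoupled kernel has rank at most $KS$, so $\gamma_m\le KS\log(1+T)$. Hence $D_m=\tilde O(\Psi(\gamma_m))$ as well.

To compare with MK, note that

$$\sqrt{T\Psi(\gamma)}\le\sqrt{\gamma T}\,\min\{S^{1/2},K^{1/4},\gamma^{1/4}\}.$$

Up to logarithms, their kernel terms therefore shrink by a factor of at least $\gamma^{1/4}$. The factor is of order $\gamma^{1/2}$ or more when $S$ or $K$ is bounded. We claim no gain when $\gamma$ is itself only a small power of $\iota$.

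### 3.2 Lower bounds

A kernel of rank $d$ has $\gamma\le d\log(1+T)$. The next result therefore matches Theorem 1 up to logarithms, in the worst case over kernels.

**Theorem 2.** *There are universal constants $c,k_0>0$ with the following property. Let $K,d\ge k_0$ and $T\ge\max\{d^2,S\}$. For every algorithm there are games satisfying Assumptions 1–3, with kernels of rank at most $d$ and contexts fixed in advance, such that:*

*(a) in one game with trivial constraints, $\mathbb ER^T\ge c\sqrt{T(S+\Psi(d))}$;*

*(b) in one game with a single coupled constraint, $\mathbb E\mathcal V_1^T\ge c\big(\sqrt{T(d+\Psi(d))}+S\big)$.*

Like the construction of Jin (2026), the proof uses exponentially many feature vectors. An uncoupled constraint has only $KS$ of them, so one might hope for violation $\sqrt{\gamma T}\,\mathrm{polylog}(KST)$. The next result rules this out.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and infinitely many pairs $(d,S)$ with $e^{c\sqrt{\log d}}\le S\le d$ for which the following holds. Let $K=d$ and $T\ge d^5$. For every algorithm there is a game satisfying Assumptions 1–3, with a rank-one reward kernel and one uncoupled constraint of kernel rank at most $d+1$, in which*

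$$\mathbb ER^T\ge T/d^5\qquad\text{or}\qquad\mathbb E\mathcal V_1^T\ge c\,S^{1/2-\varepsilon}\sqrt{dT}.$$

Take $T=d^{25}$. The first alternative is then regret $T^{4/5}$, while every positive power of $S$ eventually exceeds every power of $\log(KST)$. Thus the exponent of $S$ in the violation bound $\tilde O(\sqrt{S\gamma_mT})$ is optimal in the model of MK. The proofs are in Appendices A.2 and A.3.

### 3.3 Game equilibria

For uncoupled constraints, Proposition 1 of MK states that the empirical joint policy is an $\epsilon$-constrained contextual coarse correlated equilibrium. Here $\epsilon$ is the largest time-averaged regret or violation of any player.

Suppose all players use c.z.LagrangeGP, and let $\gamma$ and $K$ bound their information gains and numbers of actions. Corollary 1 and a union bound give $\epsilon=\tilde O\big(\sqrt{(S+\Psi(\gamma))/T}\big)$ with high probability, in place of $\tilde O\big(\sqrt{(S+\gamma^2)/T}\big)$.

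## 4 Conclusion and further discussion

We determined the minimax regret and coupled violation in kernelized contextual games up to logarithms, and improved the violation bound for uncoupled constraints.

The guarantees are statistical: Estimator B stores exponentially many weights and solves a fixed-point problem. The lower bounds use specially built kernels and opponents who know the unknown functions and see the player's past feedback. For uncoupled constraints, the exact violation rate over the whole range of $S$ remains open.

## A Appendix

### A.1 Finite number of contexts: Proof of Theorem 1

We first show that both estimators satisfy the same guarantee. We then combine it with a bound for exponential weights.

We use two standard martingale inequalities. On a fixed range of rounds, each fails with probability at most $e^{-x}$. If $X_t$ is $\mathcal F_{t+1}$-measurable and $|X_t|\le1/\zeta$, then

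$$\sum X_t\le\sum\big(\mathbb E_tX_t+\zeta\,\mathbb E_tX_t^2\big)+x/\zeta.\tag{3}$$

This follows from $e^u\le1+u+u^2$ for $|u|\le1$. If $\psi_t:\mathcal A\to[-1,1]$ is $\mathcal F_t$-measurable, the Hoeffding–Azuma inequality gives

$$\sum\big(\psi_t(a_t)-\langle p_t,\psi_t\rangle\big)\le\sqrt{2Tx}.\tag{4}$$

We take $x=\iota$ unless stated otherwise. The first lemma collects standard facts; for the leverage bound, compare Camilleri et al. (2021).

**Lemma 1.** *We always have $\sum_t\sigma_t(a_t)^2\le4\gamma$ and $\langle p_t,\ell_t\rangle\le\kappa$. With probability at least $1-2e^{-\iota}$,*

$$\sum_t\big(f_t(a_t)-\mu_t(a_t)\big)^2\le28D,\quad\text{and hence}\quad\sum_t|f_t(a_t)-\mu_t(a_t)|\le\sqrt{28DT}.\tag{5}$$

*Proof.* Put $\varrho_t=\sigma_t(a_t)^2\le1$. The determinant identity gives $\sum\log(1+\varrho_t)\le2\gamma$. So $\sum\varrho_t\le4\gamma$ for every sequence of points.

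Let $\Sigma=A_t-I/T$. Then $\langle p_t,\ell_t\rangle=T\operatorname{tr}(\Sigma(I+T\Sigma)^{-1})\le\operatorname{rank}\Sigma\le K$. Now draw $T$ points independently from $p_t$. By operator convexity of the inverse, each of their sequential posterior variances has expectation at least $\operatorname{tr}(\Sigma(I+T\Sigma)^{-1})$. Hence $\langle p_t,\ell_t\rangle\le4\gamma$ too.

Let $N_t=\|\hat f_t-f\|_{V_t}^2$ and $d_t=(\hat f_t-f)(x_t)$. The Sherman–Morrison formula gives

$$N_{t+1}-N_t=\frac{2d_t\xi_t+\varrho_t\xi_t^2-d_t^2}{1+\varrho_t},\qquad N_1\le1.$$

Sub-Gaussianity implies $\mathbb Ee^{u\xi^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$. Exponential supermartingales therefore give each of the following with probability at least $1-e^{-\iota}$:

$$\sum\frac{\varrho_t\xi_t^2}{1+\varrho_t}\le2\gamma+2\iota,\qquad\sum\frac{2d_t\xi_t}{1+\varrho_t}\le\frac12\sum\frac{d_t^2}{1+\varrho_t}+4\iota.$$

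Summing the recursion yields $\sum d_t^2\le4(1+2\gamma+6\iota)\le28D$. Clipping only reduces the error. ∎

Set $\vartheta=H/E$ for a late index and $\vartheta=0$ for an early one. Define

$$\Delta_t(\pi)=\langle p_t,\ c_t-\vartheta c_t^2\rangle-c_t(\pi(z_t)).$$

The guarantee we need for the reward is

$$\sum_{t}\Delta_t(\pi)\ge\sum_t\big(f_t(a_t)-f_t(\pi(z_t))\big)-E\quad\text{for all }\pi.\tag{6}$$

For a constraint, it is

$$\sum_{t\ge u}\Delta_t(\pi)\ge\frac12\sum_{t\ge u}q_t-E\quad\text{for all }u\in[T]\text{ and all feasible }\pi.\tag{7}$$

In Lemmas 2–4, the constants in $O(\cdot)$ do not depend on $C$.

**Lemma 2.** *Estimator A has $\|c_t\|_\infty\le E/H$. It satisfies (6) or (7), as appropriate, with probability at least $1-6Te^{-\iota}$.*

*Proof.* When this estimator is used, $H\le D\le T+\iota\le\kappa T$, so $\nu\le1$. Put $G=\sqrt{TF}=H/\nu=\nu\kappa T$. Then $\|c_t\|_\infty\le4/\nu\le E/H$ and $\vartheta\le\nu$.

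We have $\mathbb E_tZ_t(a)^2\le2\ell_t(a)$ and

$$|\mathbb E_tZ_t(a)-f_t(a)|=T^{-1}|\phi(x_{t,a})^\top A_t^{-1}f|\le\sqrt{\ell_t(a)/T}.$$

Since $|Z_t-\bar Z_t|\le\nu Z_t^2/4$, it follows that

$$|\mathbb E_t\bar Z_t(a)-f_t(a)|\le\nu\ell_t(a)+\frac1{2\nu T}.\tag{8}$$

*The comparator.* Fix $\pi$ and $u$. Apply (3), with $\zeta=\nu$ and $x=H$, to $s_t\mathbf 1\{\nu\ell_t\le1\}\bar Z_t$ evaluated at $\pi(z_t)$. The correction $3\nu\ell_t$ absorbs the leverage terms from (8) and from the second moment. When $\nu\ell_t>1$, we have $L_t=-1\le f_t$. Therefore

$$\sum_{t\ge u}(c_t-s_tf_t)(\pi(z_t))\le(H+\tfrac12)/\nu\le2G.$$

Since $K^Se^{-H}=e^{-\iota}$, this holds for all $\pi$ and $u$ except with probability $Te^{-\iota}$.

*The player.* In both cases of the definition of $L_t$,

$$\mathbb E_tL_t\ge f_t-4\nu\ell_t-\frac1{2\nu T},\qquad\mathbb E_tL_t^2\le4\ell_t+18.$$

In particular, $\mathbb E_t\langle p_t,c_t^2\rangle\le22\kappa$. Apply (3) to $-\langle p_t,c_t\rangle$ with $\zeta=\nu/4$ for each $u$, and once to $\langle p_t,c_t^2\rangle$ with $\zeta=\nu^2/16$. This gives

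$$\sum_{t\ge u}\langle p_t,s_tf_t-c_t\rangle\le O(G),\qquad\vartheta\sum_t\langle p_t,c_t^2\rangle\le60\nu\kappa T=60G.$$

Adding (4) for $s_tf_t$ and each $u$, we obtain

$$\sum_{t\ge u}\Delta_t(\pi)\ge\sum_{t\ge u}\big((s_tf_t)(a_t)-(s_tf_t)(\pi(z_t))\big)-O(G).$$

For the reward, this gives (6).

For a constraint, feasibility gives $(s_tf_t)(\pi(z_t))\le0$. Also $(s_tf_t)(a_t)\ge q_t-|f_t(a_t)-\mu_t(a_t)|$, because $q_t=(s_t\mu_t)(a_t)$. So (5) gives (7). The total failure probability is at most $(3T+3)e^{-\iota}$. ∎

**Lemma 3.** *For Estimator B, with probability at least $1-3e^{-\iota}$, (5) holds and there are numbers $e_t\ge0$ such that*

$$|f_t(a)-h_t(x_{t,a})|\le w_t(a)+e_t\quad\text{for all }t,a,\qquad\sum_te_t=O(\sqrt{TF}).$$

*Proof.* Call $\omega$ *good* if $|f_t(a)-\hat f_t^\omega(x_{t,a})|\le\alpha\sigma_t(a)$ for all $t$ and $a$.

*Many sequences are good.* Fix a complete trajectory that satisfies (5). Under a law $Q$, draw independent signs $\omega_s$ with means $(f_s(a_s)-\mu_s(a_s))/\beta\in[-1,1]$. The artificial labels are then independent and unbiased, and the design is fixed.

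At $x_{t,a}$, the ridge bias is at most $\sigma_t(a)$, and the squared coefficients of the labels sum to at most $\sigma_t(a)^2$. Hoeffding's inequality gives $Q(\text{good})\ge1-2KTe^{-\iota}\ge1/2$.

Let $U$ be the uniform law. Then $\mathrm{KL}(Q\|U)\le\sum_s(\mathbb E_Q\omega_s)^2\le28D/\beta^2=7\Lambda$. Data processing gives $\mathrm{KL}(Q\|U)\ge Q(\text{good})\log(1/U(\text{good}))-\log2$. Hence

$$\log\big(1/U(\text{good})\big)\le14\Lambda+2\log2.\tag{9}$$

*Two supermartingales.* We now return to the random trajectory. Write $u=u_t^\omega$ and $d=(f-h_t)(x_t)$, so $|u|\le1/14$ and $|d|\le2$. Averaging over the noise alone gives

$$\mathbb Ee^{X_t^\omega}\le e^{ud-4u^2}\le1+ud,\qquad\mathbb Ee^{-X_t^\omega}\le e^{-ud+5u^2}\le1-ud+14u^2.$$

The first chain uses $e^{x-x^2}\le1+x$ for $|x|\le1/2$. The second uses $|-ud+5u^2|\le3|u|\le1$.

By (1), $\sum_\omega W_t^\omega u_t^\omega=0$. So $\sum_\omega W_t^\omega$ is a supermartingale that starts at $1$. Put $Y_t^\omega=\mathbb E_t[ud-14u^2]$. The second chain gives $\mathbb E\exp\sum_t(Y_t^\omega-X_t^\omega)\le1$ for every $\omega$. By Cauchy–Schwarz,

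$$\mathbb E\Big[2^{-T}\sum_\omega\exp\Big(\tfrac12\sum_tY_t^\omega\Big)\Big]\le1.$$

Combine Markov's inequality with (9). With probability at least $1-3e^{-\iota}$, some good $\omega$ has $\sum_tY_t^\omega\le O(\iota+\Lambda)=O(\Lambda)$. The last step uses $\kappa\le4D$ and $\iota\le D$.

*Conclusion.* Fix this $\omega$ and write $v_t=v_t^\omega$. Since $f\in\mathcal C_t^\omega$, the projection inequality gives $v_t^\top A_t(f-h_t)\ge\|v_t\|_{A_t}^2$. Both $v_t$ and $f-h_t$ have RKHS norm at most $2$. Therefore

$$28Y_t^\omega=\mathbb E_t\big[v_t(x_t)(f-h_t)(x_t)-\tfrac12v_t(x_t)^2\big]\ge\tfrac12\|v_t\|_{A_t}^2-4/T.$$

Thus $\sum_t\|v_t\|_{A_t}^2=O(\Lambda)$. Both $f$ and $h_t+v_t$ lie in $\mathcal C_t^\omega$, so

$$|f_t(a)-h_t(x_{t,a})|\le2\alpha\sigma_t(a)+\sqrt{\ell_t(a)}\,\|v_t\|_{A_t}\le w_t(a)+\frac{\|v_t\|_{A_t}^2}{4\nu}.$$

Take the last term as $e_t$, and note that $\Lambda/\nu=\sqrt{TF}$. ∎

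**Lemma 4.** *Estimator B satisfies (6) or (7), as appropriate, with probability at least $1-6Te^{-\iota}$. For a late index, $\|c_t\|_\infty\le E/H$.*

*Proof.* We have $\|c_t\|_\infty\le1$, and $E\ge CH$ for a late index. This proves the last claim and shows that $\vartheta\le1/2$.

Lemma 3 gives $f_t-2w_t-e_t\le L_t\le f_t+e_t$. Lemma 1 and (4), applied to $-\sigma_t$, give

$$\sum_t\langle p_t,w_t\rangle=O\big(\alpha\sqrt{DT}+\nu\kappa T\big)=O(\sqrt{TF}).$$

For the reward,

$$\Delta_t(\pi)\ge\langle p_t,f_t-2w_t\rangle-f_t(\pi(z_t))-2e_t-\vartheta.$$

Since $\vartheta T\le\sqrt{HT}$, inequality (4) yields (6).

For a constraint, $c_t-\vartheta c_t^2\ge c_t/2$, and a feasible $\pi$ has $c_t(\pi(z_t))\le e_t$. Hence

$$\Delta_t(\pi)\ge\tfrac12\langle p_t,[f_t]_+\rangle-\langle p_t,w_t\rangle-\tfrac32e_t.$$

Applying (4) to $[f_t]_+$ for each $u$, and then (5), yields (7). The total failure probability is at most $(T+4)e^{-\iota}$. ∎

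The next lemma uses the familiar fact that a loss known before acting contributes no variance term (Rakhlin and Sridharan, 2013).

**Lemma 5.** *For every policy $\pi$,*

$$\sum_{m=0}^M\sum_t\lambda_{m,t}\Delta_{m,t}(\pi)\le\sum_{m=0}^M\lambda_{m,T}E_m.$$

*Proof.* Split $l_t=\sum_m\lambda_{m,t}c_{m,t}$ into its early part $l_t^{\rm e}$ and its late part $l_t^{\rm l}$. The bounds on the late costs give $\|\eta_tl_t^{\rm l}\|_\infty\le1$. By Cauchy–Schwarz,

$$\eta_t(l_t^{\rm l})^2\le\sum_m\lambda_{m,t}\vartheta_mc_{m,t}^2.\tag{10}$$

Define

$$G_t(\pi)=\sum_{s\le t}l_s(\pi(z_s)),\qquad\Phi_\eta(G)=-\frac1\eta\log\Big(K^{-S}\sum_\pi e^{-\eta G(\pi)}\Big).$$

The function $\Phi_\eta(G)$ is concave in $G$ and nonincreasing in $\eta$.

Let $G'(\pi)=G_{t-1}(\pi)+l_t^{\rm e}(\pi(z_t))$. Under the distribution proportional to $e^{-\eta_tG'}$, the action $\pi(z_t)$ has law $p_t$. Concavity, and then $e^{-x}\le1-x+x^2$ for $|x|\le1$, give

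$$\Phi_{\eta_t}(G')-\Phi_{\eta_t}(G_{t-1})\ge\langle p_t,l_t^{\rm e}\rangle,$$

$$\Phi_{\eta_t}(G_t)-\Phi_{\eta_t}(G')\ge\langle p_t,\ l_t^{\rm l}-\eta_t(l_t^{\rm l})^2\rangle.$$

Since $\eta_t$ is nonincreasing, the left sides sum over $t$ to at most $\Phi_{\eta_T}(G_T)\le G_T(\pi)+H/\eta_T$. Now apply (10). ∎

*Proof of Theorem 1.* With probability at least $1-\delta$, (6) holds for the reward, and (5) and (7) hold for every constraint. Let $\pi$ attain the maximum in $R^T$.

For $m\ge1$, put $\lambda_{m,0}=0$. Multiply (7) by $\lambda_{m,u}-\lambda_{m,u-1}\ge0$ and sum over $u$. By the multiplier update,

$$\sum_t\lambda_{m,t}\Delta_{m,t}(\pi)\ge\tfrac12\sum_t\lambda_{m,t}q_{m,t}-\lambda_{m,T}E_m=3E_m(\lambda_{m,T+1}-\lambda_{m,1})-\lambda_{m,T}E_m.$$

Insert this and (6) into Lemma 5. Since $\sum_{m\ge1}\lambda_{m,1}E_m=E_0$, we get

$$R^T+\sum_{m=1}^M\lambda_{m,T+1}E_m\le5E_0.$$

So $R^T\le\min\{T,5E_0\}=O(\sqrt{T(H+F_0)})$.

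Since $R^T\ge-T$, the same inequality gives $\lambda_{m,T+1}/\lambda_{m,1}\le6MT$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we find $\sum_tq_{m,t}\le12\iota E_m$. Finally, (5) gives $\mathcal V_m^T\le12\iota E_m+\sqrt{28D_mT}$. ∎

### A.2 Lower bounds: Proof of Theorem 2

Notation is local to each construction, and all noise is standard Gaussian. It suffices to prove each term separately. We take $g\equiv0$ for (a) and $r\equiv0$ for (b).

For $\zeta\sim N(0,I_k)$, we use $\mathbb P(\|\zeta\|>2\sqrt k)\le e^{-k/2}$. For a $k\times k$ standard Gaussian matrix $G$, we use $\mathbb E\|G\|_{\rm op}^2\le5k$.

**The term $\sqrt{T\Psi(d)}$.** We adapt the planting of Jin (2026), spending one context on each hidden action. Set

$$k=\min\{K,d-1\},\quad B=\lfloor(d-1)/k\rfloor,\quad s=\lfloor\sqrt k/4000\rfloor,\quad P=\min\{S,Bs\},$$

$$n=\lfloor T/P\rfloor,\qquad\epsilon^2=k/(100n),\qquad\rho=k^{-1/4},\qquad\tau=\rho\epsilon.$$

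Draw $\Theta\sim N(0,\tau^2I_{Bk})$. Since $P\le d/\sqrt k$ and $T\ge d^2$, we have $\mathbb E\|\Theta\|^2\le1/50$. So $\mathbb P(\|\Theta\|>1/2)\le0.08$.

Split the coordinates into $B$ blocks of size $k$. The opponents' action specifies a block and vectors $x_1,\dots,x_k\in\{\pm k^{-1/2}\}^k$ in it. Any further actions have $x_a=0$. Let

$$r=\tfrac12+\langle x_a,\Theta\rangle\ \text{ for (a)},\qquad g=\tfrac\epsilon4-\langle x_a,\Theta\rangle\ \text{ for (b)}.$$

With features $(1,x_a)/\sqrt2$, these functions are admissible whenever $\|\Theta\|\le1/2$. The opponents also have a null action with feature zero, which they use in leftover rounds.

Play consists of $P$ phases of $n$ rounds, each with its own context. Each block serves at most $s$ consecutive phases.

*One phase.* Let $\theta$ be the current block of $\Theta$, and suppose its law given the history is $N(\mu,\Sigma)$. The opponents draw $J$ uniformly from $[k]$ and independent standard Gaussian vectors $\zeta_a$. They set $G_a=\zeta_a$ for $a\ne J$, and

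$$G_J=\rho\,\Sigma^{-1/2}(\theta-\mu)+\sqrt{1-\rho^2}\,\zeta_J.$$

They play $x_a=\operatorname{sign}(G_a)/\sqrt k$ throughout the phase.

Given the history, $G=(G_a)$ is a standard Gaussian matrix and

$$\theta=\theta^0+\rho\Sigma^{1/2}G_J,\qquad\theta^0\sim N(\mu,(1-\rho^2)\Sigma),$$

where $G$, $J$ and $\theta^0$ are independent.

After the phase we add $G$ and $J$ to the history. The posterior stays Gaussian, with precision $(1-\rho^2)^{-1}\Sigma^{-1}+\sum_tx_{a_t}x_{a_t}^\top$. Throughout the block we therefore have $\Sigma\preceq\tau^2I$ and

$$\operatorname{tr}\Sigma^{-1}\le2(k/\tau^2+sn)\le4k/\tau^2.$$

Jensen's inequality then gives $\operatorname{tr}\Sigma^{1/2}\ge k\tau/2$.

*The planted action is better.* Put $u_{aj}=\rho\langle x_a,\Sigma^{1/2}G_j\rangle$. The conditional mean of $u_{JJ}$ is

$$\bar u=\rho\sqrt{2/(\pi k)}\operatorname{tr}\Sigma^{1/2}\ge0.39\epsilon.$$

Expand $u_{JJ}$ in coordinates. Terms belonging to distinct unordered pairs of indices are uncorrelated, so its conditional variance is at most $2\rho^2\operatorname{tr}(\Sigma)/k\le2\epsilon^2/k$. Also $\mathbb E\langle x_J,\theta^0\rangle^2\le\mathbb E\|\theta\|^2/k=\tau^2$. Hence

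$$\mathbb E(\langle x_J,\theta\rangle-\bar u)^2\le6\epsilon^2/\sqrt k.$$

Call the phase *regular* if $\langle x_J,\theta\rangle\ge\epsilon/4$ and $\langle x_a,\theta\rangle\le\epsilon/8$ for all $a\ne J$. The decoy vectors are independent of $\theta$. By Chebyshev's and Hoeffding's inequalities, for large $k$ a phase is irregular with probability at most

$$310/\sqrt k+e^{-k/2}+ke^{-\sqrt k/512}\le400/\sqrt k.$$

All phases of a block are therefore regular with probability at least $0.9$.

*The planted action is hard to find.* Condition on the history, $G$ and $\theta^0$. Let $\mathbb P_j$ be the law of the phase when $J=j$, and let $\mathbb P_0$ be its law with $\theta^0$ in place of $\theta$. Then

$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac n{2k}\max_a\sum_ju_{aj}^2\le\frac{n\epsilon^2\|G\|_{\rm op}^2}{2k^2}.$$

The right side has expectation at most $1/40$. By Pinsker's inequality, the expected fraction of rounds with $a_t=J$ is at most $1/k+\sqrt{1/80}\le0.2$.

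*Conclusion.* Modify the opponents as follows. On drawing an irregular phase, they play the null action for the rest of that block. The policy that plays each phase's $J$ is then always feasible. The analysis above still applies to each block's unmodified run, because that block's parameter is independent of all earlier play.

In a regular phase, each round with $a_t\ne J$ adds at least $\epsilon/8$ to the regret against this policy, or to the violation. No round contributes a negative amount. The expected total on the event $\|\Theta\|\le1/2$ is therefore at least

$$(0.8-0.1-0.08)\,nP\epsilon/8=\Omega(\sqrt{kPT})=\Omega\big(\sqrt{T\Psi(d)}\big).$$

Some fixed admissible $\Theta$ attains this bound.

**The term $\sqrt{dT}$ in (b).** Use one context. Let $k=\lfloor d/2\rfloor$ and $\tau^2=k/(100T)$, and make all actions after the second copies of the second. The opponents choose $x_1,x_2$ from a finite $(1/T)$-net of the unit sphere in $\mathbb R^k$, and $g=\langle x_a,\theta_a\rangle$.

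Draw $J$ uniformly from $\{1,2\}$. Let $\theta_J\sim N(0,\tau^2I)$ and $\theta_{3-J}=0$. Action $3-J$ is always feasible.

Let $N(\mu_j,\Sigma_j)$ be the current posterior of $\theta_j$ given $J=j$. The matrix $\Sigma_j^{-1}-\tau^{-2}I$ is positive semidefinite with trace at most $T$. So at most $k/100$ eigenvalues of $\Sigma_j$ lie below $\tau^2/2$. Some unit vector orthogonal to $\mu_j$ therefore has posterior variance at least $\tau^2/2$. The opponents take the nearest net point as $x_j$. Then

$$m_j:=\langle x_j,\mu_j\rangle\ \text{ satisfies }\ |m_j|\le\|\mu_j\|/T,\qquad v_j:=x_j^\top\Sigma_jx_j\in[\tau^2/4,\tau^2].$$

Given $J=j$ and the history, an observation of action $j$ has law $N(m_j,1+v_j)$. Its divergence from $N(0,1)$ is at most $m_j^2/2+v_j^2/4$. Since $\mathbb E[\|\mu_j\|^2\mid J=j]\le k\tau^2$, the whole transcript has divergence at most

$$k\tau^2/(2T)+T\tau^4/4\le1/100$$

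from the transcript with pure noise. By Pinsker's inequality, action $J$ is played at least $0.4T$ times in expectation.

Each such play has conditional expected violation at least $0.19\tau-|m_J|$. Hence $\mathbb E\mathcal V_1^T\ge0.076\tau T-\tau\sqrt k$. Since $\mathcal V_1^T\le T\|\theta_J\|$, Cauchy–Schwarz shows that the event $\|\theta_J\|>1$ contributes at most $\tau T\sqrt k\,e^{-k/4}$. So some admissible parameter gives violation $\Omega(\tau T)=\Omega(\sqrt{dT})$.

**The terms $\sqrt{ST}$ and $S$.** Any $f$ with $|f|\le1$ has norm at most $1$ for the kernel $f(x)f(x')$, whose rank is at most one.

For (a), let $r=\mathbf 1\{a=b\}$, draw the $b_t$ independently and uniformly from $\{1,2\}$, and cycle through the contexts. The player earns at most $T/2$ in expectation. By Khintchine's inequality, the best policy earns $T/2+\Omega(\sqrt{ST})$.

For (b), let $g=\mathbf 1\{a\ne b\}$ and cycle through the contexts. Draw $b$ uniformly from $\{1,2\}$ once per context. A feasible policy exists, and each first visit costs at least $1/2$ in expectation. ∎

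### A.3 Uncoupled constraints: Proof of Theorem 3

We first analyze a fictitious game in which the constraint drifts so as to hide the feasible actions of later contexts. We then show that adaptive opponents can imitate this game with a fixed constraint.

**The game.** Fix an integer $q\ge4$ with $1/\log_2q\le2\varepsilon$. Asymptotic notation refers to $h\to\infty$. Set

$$P=q^h,\qquad\Gamma=P2^{qh},\qquad n=\Gamma^{30},\qquad d=(2n)^h,$$

$$n_0=\lfloor T/(2Pn^h)\rfloor,\qquad\epsilon^2=\frac1{100n_0}\le\frac{d^2}T,\qquad\tau=\epsilon/\Gamma.$$

The contexts are the elements of $[q]^h$ and one null context. So $S=P+1\le d$, and $\log d=O(h^2)$ gives the required lower bound on $S$.

For $i\in[q]$, choose orthonormal bases $\{u^i_{l,e}:l\in[n],\,e=\pm1\}$ of $\mathbb R^{2n}$. We require vectors from different bases to have inner products at most $n^{-1/4}$ in absolute value. Independent random bases have this property for large $n$.

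An action is a sequence $a=((l_j,e_j))_{j\le h}$, so $K=d$. Define

$$x_{a,z}=\bigotimes_{j\le h}u^{z_j}_{l_j,e_j},\qquad g(a,z)=\epsilon/2-\langle x_{a,z},\theta\rangle.$$

The constraint features are $(1,x_{a,z})/\sqrt2$, and zero in the null context. The noise is standard Gaussian.

The contexts $z\in[q]^h$ are visited in lexicographic order, with one phase each. Each nonempty prefix $v$ has a sign vector $s_v\in\{\pm1\}^n$, which joins the history when play first enters $v$. The *menu* of $z$ consists of the $n^h$ actions with $e_j=s_{z_{\le j}}(l_j)$ for all $j$. One of them, indexed by $J^z\in[n]^h$, is the *target*.

A menu action is *open* until it has been played $n_0$ times in the phase. The phase ends when the target closes. After the last phase the context is null and all actions are open.

The opponents' action is the set of open actions, and the reward is $1$ for an open action and $0$ otherwise. A round with reward $0$ is *wasted*. Call a phase *quick* if its target is among the first $n^h/10$ actions to close.

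**Step 1: a drifting constraint.** Let all signs and all $J^z$ be independent and uniform. Independently, let $\theta^0\sim N(0,\tau^2I)$. In this step, wasted rounds return pure noise as constraint feedback. Other rounds use the current value of

$$\theta^0+\sum_z\Delta^z,\qquad\Delta^z=\epsilon\bigotimes_{j\le h}w_j^z.$$

Initially $w_j^z=u_j^z$, the $j$th factor of the feature of the target of $z$. Put

$$N_l^i=u^i_{l,+}(u^i_{l,+})^\top-u^i_{l,-}(u^i_{l,-})^\top.$$

On entering a prefix $v=(z_{<j},i)$ with $i\le z_j$, update

$$w_j^z\leftarrow w_j^z-\sum_ls_v(l)N_l^iw_j^z,\tag{11}$$

omitting the term $l=J_j^z$ if $i=z_j$. For each included $l$, this zeroes the coefficient of $u^i_{l,s_v(l)}$ and doubles that of $u^i_{l,-s_v(l)}$. In particular, $\|w_j^z\|\le2^q$.

It follows that $\Delta^z$ is orthogonal to the current menu in every phase before $z$: consider the first level at which the two contexts differ. In phase $z$, it is orthogonal to every menu action except the target.

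Let $\mathcal E$ be the following event. At all times, for all $z$ and $j$, and for every vector $u$ of a basis not yet used to update $w_j^z$,

$$|\langle u,\ w_j^z-u_j^z\rangle|\le n^{-1/5}.\tag{12}$$

There are at most $q$ updates. Each changes this inner product by a sum of independent signs whose squared coefficients total at most $2\cdot4^qn^{-1/2}$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le\exp(-\Omega(n^{1/10}))$.

On $\mathcal E$, the shift that $\Delta^z$ gives to its target in phase $z$ is at most $\epsilon(1+n^{-1/5})^h\le2\epsilon$ in absolute value.

Fix $z$, and condition on all signs, on $\theta^0$ and on the other indices $J^{z'}$. Consider a reference experiment in which $\Delta^z=0$ and phase $z$ never ends. It does not depend on $J^z$, so in it the phase is quick with probability at most $1/10$.

Until the target closes, the two experiments differ only in at most $n_0$ observations of the target. For each value of $J^z$ satisfying $\mathcal E$, Pinsker's inequality bounds their total variation by $\epsilon\sqrt{n_0}=1/10$. Hence $\mathbb P(z\text{ is quick},\ \mathcal E)\le1/5$. Markov's inequality gives

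$$\mathbb P(\text{more than }P/2\text{ phases are quick})\le2/5+o(1).\tag{13}$$

**Step 2: imitating the drift.** Let $W$ consist of all indices $J^z$ and all signs $s_{z_{\le j}}(J_j^z)$. It determines the targets, and it fixes at most $P$ entries of each $s_v$.

In the drifting game, given $W$ and the history, the current parameter is Gaussian. Each context has orthonormal vectors $x_{a,z}$, so the covariance $\Sigma$ satisfies

$$\Sigma^{-1}\preceq(\tau^{-2}+Pn_0)I\preceq2\Gamma^2\epsilon^{-2}I.$$

Define a *static* game with the same initial distribution, in which the parameter keeps its initial value $\theta$. Wasted rounds still return pure noise. On entering $v$, the opponents draw $s_v$ from its conditional law in the drifting game, given $W$, the history, and that the parameter *after* the update equals $\theta$. This is a legal strategy, since it uses only $\theta$, $W$ and the past.

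Both games apply the same Markov kernels to the triple ($W$, history, parameter), with one exception. At each prefix, the drifting game first replaces the conditional law $N(\mu,\Sigma)$ by the mixture $\mathbb E_{s_v}N(\mu-\sum_ls_v(l)\delta_l,\Sigma)$. Here $\delta_l$ collects the $l$th terms of (11) in $\sum_z\Delta^z$.

By the triangle inequality and data processing, the total variation between the games is at most the sum of the expected total variations of these replacements. The expectations are taken in the drifting game.

The vectors $\delta_l$ are mutually orthogonal, and $\sum_l\|\delta_l\|^2\le\epsilon^2\Gamma^2$. If (12) holds before the update, then $\|\delta_l\|\le3\epsilon\Gamma n^{-1/5}$ for every $l$. The signs fixed by $W$ then cause a mean shift of $\Sigma^{-1}$-norm $O(\Gamma^3n^{-1/5})$.

For the remaining signs we use the $\chi^2$ method (Ingster and Suslina, 2003). Put $Q_{ll'}=\delta_l^\top\Sigma^{-1}\delta_{l'}$. Then

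$$\|Q\|_F^2\le\|Q\|_{\rm op}\operatorname{tr}Q\le36\Gamma^8n^{-2/5}=o(1).$$

Let $s,s'$ be independent uniform sign vectors. Comparing with Gaussian vectors through $\cosh x\le e^{x^2/2}$, the mixture satisfies

$$1+\chi^2=\mathbb Ee^{s^\top Qs'}\le\det(I-Q^2)^{-1/2}\le e^{\|Q\|_F^2}.$$

So one replacement costs $O(\Gamma^4n^{-1/5})+\mathbb P(\mathcal E^c)$. There are at most $2P$ prefixes and $n=\Gamma^{30}$, so the total is $o(1)$. Hence (13) also holds in the static game.

**Step 3: the true game.** Keep the opponents of Step 2, but return true constraint feedback in wasted rounds. The fixed parameter is

$$\theta=\theta^0+\epsilon\sum_zx_{\mathrm{target}(z),z}.$$

Vectors $x_{a,z}$ from different contexts have inner products at most $n^{-1/4}$ in absolute value. With Gaussian tail bounds, this shows that with probability $1-o(1)$,

$$\|\theta\|\le\epsilon\sqrt d,\qquad\big|\langle x_{a,z},\theta\rangle-\epsilon\mathbf 1\{a=\mathrm{target}(z)\}\big|\le\epsilon/4\quad\text{for all }a,z.$$

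Call such a pair $(\theta,W)$ admissible. It defines a game that satisfies Assumptions 1–3. The targets are feasible, and every other action in a non-null context violates the constraint by at least $\epsilon/4$. The regret equals the number of wasted rounds.

Suppose $\mathbb ER^T<T/d^5$ for every admissible pair. By Markov's inequality, at most $T/d^4$ rounds are wasted with probability $1-o(1)$.

Stop the true and static games as soon as this count is exceeded. For an admissible pair, $|g|\le2\epsilon\sqrt d$. The divergence between the stopped games is therefore at most $2\epsilon^2d\,(T/d^4+1)=O(1/d)$.

By (13), with probability at least $3/5-o(1)$ the pair is admissible, at most $T/d^4$ rounds are wasted, and at most $P/2$ phases are quick. The phases contain at most $T/2$ plays of open actions, so on this event they all finish. In a phase that is not quick, at least $\lfloor n^h/10\rfloor$ infeasible actions are each played $n_0$ times. Therefore

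$$\mathcal V_1^T\ge\frac\epsilon4\cdot\frac P2\,\lfloor n^h/10\rfloor\,n_0=\Omega\big(\sqrt{Pn^hT}\big)=\Omega\Big(\sqrt{P^{1-1/\log_2q}\,dT}\Big).$$

By the choice of $q$, some admissible pair has $\mathbb E\mathcal V_1^T\ge cS^{1/2-\varepsilon}\sqrt{dT}$. ∎
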